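# Averaging the Gaussian kernel over all permutations is almost as cheap as sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel on $\mathbb R^d$ can be made permutation invariant by averaging it over all $d!$ permutations or by sorting its arguments. Averaging preserves smoothness and gives the worst-case optimal interpolant. For the Gaussian kernel, however, each averaged value is a $d\times d$ permanent, and sorting has been advocated as the affordable substitute. We show that averaging is asymptotically almost as cheap. For every bandwidth and every pair of inputs, a deterministic algorithm computes the averaged Gaussian kernel in $d\exp(O(\log^{5/6}(d/\varepsilon)))$ operations. The error is at most $\varepsilon$ times the geometric mean of the two diagonal values. The proof writes the kernel as a Gaussian integral and uses the rearrangement principle to find coordinates in which the integrand has only small, local fluctuations. We give applications to invariant interpolation, to other radial kernels, and to the Mallows model with Spearman distance at every temperature.

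## 1 Introduction

Let the symmetric group $S_d$ permute the coordinates of $\mathbb R^d$. Functions of unordered data are invariant under this action, and a kernel method can use the invariance in two ways. For the Gaussian kernel $\mathcal K_\gamma(x,y)=\exp(-\gamma\|x-y\|_2^2)$, *group averaging* gives

$$
\mathcal K_\gamma^{perm}(x,y)=\frac1{d!}\sum_{\sigma\in S_d}\mathcal K_\gamma(\sigma x,y)=\frac1{d!}\operatorname{per}\big(e^{-\gamma(x^a-y^b)^2}\big)_{a,b=1}^d, \tag{1}
$$

while *canonicalization* gives $\mathcal K_\gamma(\operatorname{sort}x,\operatorname{sort}y)$. By the rearrangement principle, the sorted kernel is the largest term of the sum in (1).

The averaged kernel reproduces the invariant subspace $\mathcal H^{perm}$ of the Gaussian reproducing kernel Hilbert space. Interpolating with it therefore minimizes the worst-case error over the unit ball of $\mathcal H^{perm}$, at every point and for every design. Chaimanowong and Zhu [1] propose the sorted kernel instead, because it costs $O(d\log d)$ operations whereas (1) has $d!$ terms. They prove error bounds for it despite its lack of differentiability. This leaves open whether one has to give up the optimal kernel at all.

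In this work, we show that asymptotically one does not. For all $x,y\in\mathbb R^d$ and all $\gamma>0$, we deterministically compute a number $\widehat{\mathcal K}$ with

$$
\big|\widehat{\mathcal K}-\mathcal K_\gamma^{perm}(x,y)\big|\le\varepsilon\,\mathcal S,\qquad \mathcal S:=\sqrt{\mathcal K_\gamma^{perm}(x,x)\,\mathcal K_\gamma^{perm}(y,y)}, \tag{2}
$$

in

$$
d\,\exp\big(O(\log^{5/6}(d/\varepsilon))\big)=d\,(d/\varepsilon)^{o(1)}
$$

operations (Theorem 3.7). The implied constant is absolute.

The scale $\mathcal S$ can be close to $1/d!$, so sampling random permutations does not achieve (2) efficiently. On the diagonal, (2) is a relative error bound. Off the diagonal, it controls the Gram matrix after normalization to unit diagonal, which is what interpolation requires (Corollary 3.8).

To see the difficulty, take evenly spread coordinates in $[0,1]$. Each coordinate of $x$ has about $d/\sqrt\gamma$ plausible partners in $y$. For $\gamma=d$, say, the matrix in (1) is far from dense, yet its band is much too wide for dynamic programming over subsets. For irregular inputs, the width of the band also varies along the line.

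We express (1) as an integral over a complex Gaussian field on the line. After a rescaling, the relevant fields have modulus close to one, but their phase drifts. The key point is that the rearrangement principle prevents two overlapping, strongly coupled groups of coordinates from carrying independent phases. One phase can therefore be followed along the sorted list. What remains fluctuates on a polylogarithmic scale and can be integrated in a single sweep.

Our result concerns asymptotic complexity. The constants are large, and we have not implemented the algorithm. We do not obtain relative error off the diagonal, and we do not treat vector-valued coordinates. The dependence on $\varepsilon$ cannot be made polylogarithmic unless $\mathrm{FP}=\#\mathrm P$ (Proposition 4.1).

**Related Works.** The statistical gain from averaging is quantified in [2, 3]. Sverdlov et al. [4] show that covering-number bounds for canonicalization are at best those for averaging, which they regard as infeasible for large groups. Klus et al. [5] express symmetrized kernels as permanents and give an efficient formula for the antisymmetric Gaussian kernel, which is a determinant. Efficient invariant methods have been obtained by changing the estimator [6] or by using polynomial kernels of fixed degree [7].

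Nonnegative permanents admit a randomized approximation scheme [8]. The recent algorithm of [9] is nearly cubic in $d$ and polynomial in $1/\varepsilon$. For general nonnegative matrices, the deterministic polynomial-time algorithms of [10, 11] achieve the factors $(1+\varepsilon)^d$ and $e^{o(d)}$. The closest result is Yi's deterministic fully polynomial scheme [12], which also combines scaling with a Gaussian integral. It requires dense support and nonzero entries bounded below, and so it applies to (1) for bounded inputs and bounded $\gamma$.

For $x=y=(1,\dots,d)$, the permanent in (1) is the normalizing constant of the Mallows model with Spearman distance. Its asymptotics for $\gamma\asymp d^{-2}$ are studied in [13, 14], and [15] approximates it by truncation to a narrow band. We know of no earlier deterministic polynomial-time scheme covering all $\gamma$, even for this input.

Several of our tools are standard. Scaling before estimating a permanent goes back to [16], and we use the symmetric scaling iteration of [17]. Discretized square-root features of the Gaussian appear, for example, in [18]. Our localization argument follows the pattern of Ruelle's superstability estimates [19].

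**Notation.** Superscripts index coordinates, and $\mathrm i=\sqrt{-1}$. We put

$$
L=\log(d/\varepsilon),\qquad \ell=\lceil4\sqrt L\rceil,\qquad \eta=e^{-10L}.
$$

By decreasing $\varepsilon$ by a constant factor, we may assume that $L$ is large. The constants $C,C_1,c_0$ and those in $O(\cdot)$ are absolute. The symbol $\Lambda$ denotes a fixed power of $L$, which may change at each occurrence.

We count arithmetic operations, comparisons, integer parts and elementary functions. Once the rescaled inputs have been sorted and split into integer and fractional parts, floating-point numbers of $\Lambda$ bits suffice.

## 2 The averaged kernel as a Gaussian integral

Sort the $2d$ numbers $\sqrt\gamma\,x^a$, $\sqrt\gamma\,y^a$ into one list $t_1\le\dots\le t_{2d}$. We call the indices $p$ *points*, and write $P_x$ and $P_y$ for those coming from $x$ and $y$. For $z\in\mathbb C$, let $[z]_p=z$ if $p\in P_x$ and $[z]_p=\bar z$ if $p\in P_y$. Put $G_{pq}=e^{-(t_p-t_q)^2}$.

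A point $p$ *sees* $s\in\ell^{-1}\mathbb Z$ if $|\lfloor s\rfloor-\lfloor t_p\rfloor|\le\ell$. A *site* is an $s$ seen by some point. Define

$$
g_{ps}=\Big(\frac2{\ell\sqrt\pi}\Big)^{1/2}e^{-2(s-t_p)^2}\,\mathbf 1\{p\text{ sees }s\}.
$$

We have $2(s-t)^2+2(s-t')^2=4(s-\frac{t+t'}2)^2+(t-t')^2$. Poisson summation and the Gaussian tail bound therefore give

$$
(gg^{\intercal})_{pq}=G_{pq}+O(e^{-\ell^2})=G_{pq}+O(\eta). \tag{3}
$$

The rearrangement principle takes the form $g_{ps}g_{qs'}\ge g_{ps'}g_{qs}$ for $p\le q$ and $s\le s'$. It holds separately for the Gaussian factor and for the indicator.

**Lemma 2.1 (Balancing).** *In $d\Lambda$ operations one can compute numbers $\alpha_p>0$ and dyadic rationals $u_{ps}\ge0$ of $O(L)$ bits such that, with $a_s:=\sum_pu_{ps}$,*

$$
\sum_su_{ps}=1,\qquad w_{ps}:=\frac{u_{ps}}{\sqrt{a_s}}=(1+O(\eta))\,\alpha_pg_{ps}. \tag{4}
$$

The proof is in the appendix. Let $\omega_s$ be independent complex Gaussians with densities $\frac{a_s}{2\pi}e^{-a_s|\omega_s|^2/2}$, and set

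$$
\psi_p=\sum_su_{ps}\omega_s,\qquad I=\mathbb E\prod_p[\psi_p]_p,\qquad I^*=\mathbb E\prod_p|\psi_p|,\qquad N=d!\,2^d\prod_p\alpha_p .
$$

**Lemma 2.2.** *We have $|I/N-\mathcal K_\gamma^{perm}(x,y)|=O(d^2\eta)\,\mathcal S$ and $I^*/N\le2\mathcal S$.*

**Proof:** By (3) and (4), $\mathbb E\psi_p\bar\psi_q=2\alpha_p\alpha_q\widehat G_{pq}$ with $\widehat G_{pq}=G_{pq}+O(\eta)$. Wick's formula gives $I/N=\operatorname{per}\widehat G[P_x,P_y]/d!$.

For $A\subset P_x$ and $A'\subset P_y$ of equal size,

$$
\operatorname{per}G[A,A']\le\sqrt{\operatorname{per}G[A,A]\operatorname{per}G[A',A']}\le d!\,\mathcal S .
$$

The first inequality is Cauchy–Schwarz in Wick's formula for the positive semidefinite matrix $G$. The second holds because $G$ is nonnegative with unit diagonal. Expanding the permanent in the entries of $\widehat G-G$ yields

$$
\big|\operatorname{per}\widehat G[P_x,P_y]-\operatorname{per}G[P_x,P_y]\big|\le d!\,\mathcal S\sum_{k\ge1}\binom dk^2k!\,(C\eta)^k=O(d^2\eta)\,d!\,\mathcal S .
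$$

The same argument gives $\operatorname{per}\widehat G[P_x,P_x]\le2\operatorname{per}G[P_x,P_x]$, and likewise for $P_y$. Cauchy–Schwarz then bounds $I^*$. $\square$

It remains to compute $I$ with an error that is small compared with the *positive* integral $I^*$.

## 3 A theory for sorting-based averaging

### 3.1 Local coordinates

**Definition 3.1 (Cells).** In each interval $[n,n+1)$, $n\in\mathbb Z$, that contains sites, choose a site $s_0$ minimizing $a_s$. The sites $s\le s_0$ of the interval form one *cell*, whose *head* is its first site. The remaining sites, if any, form another cell, whose head is its last site. We write $h(c)$ for the head of $c$, order the cells from left to right, and put

$$
u_{pc}=\sum_{s\in c}u_{ps},\qquad a_c=\sum_pu_{pc},\qquad f_{jk}=\sum_pu_{pj}u_{pk}.
$$

The matrix $f$ is symmetric, its row sums are the $a_c$, and $f_{jk}=0$ unless the cells $j,k$ are within distance $O(\ell)$.

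By (4), $u$ is entrywise within a factor $1+O(\eta)$ of a matrix whose $2\times2$ minors are nonnegative. Summing consecutive columns preserves this property of the minors, and so does matrix multiplication, by the Cauchy–Binet formula. Hence $f$ inherits the rearrangement principle:

$$
f_{jj'}f_{kk'}\ge\tfrac12f_{jk'}f_{kj'}\qquad(j\le k,\ j'\le k'). \tag{5}
$$

**Definition 3.2 (Anchors).** A cell $c$ is an *anchor* if $a_c\ge f_{jk}$ for all $j<c<k$. In particular, the first cell is an anchor. We write $\kappa(c)$ for the last anchor that is at most $c$. For an anchor $\kappa$, let

$$
m_\kappa=1+\max\{f_{jk}:j<\kappa\le k\},
$$

where an empty maximum is zero.

Let $\theta_c=\arg\omega_{h(c)}$. For an anchor $\kappa$ with preceding anchor $\kappa^-$, let $\vartheta_\kappa\in(-\pi,\pi]$ be congruent to $\theta_\kappa-\theta_{\kappa^-}$ modulo $2\pi$. For the first anchor, take $\theta_{\kappa^-}=0$. Define $\Theta_c$ and $\zeta_s$ by

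$$
\Theta_c=\sum_{\kappa\le c}\vartheta_\kappa,\qquad \omega_s=e^{\mathrm i\Theta_c}\big(1+\zeta_s/\sqrt{a_s}\big)\quad(s\in c). \tag{6}
$$

At the head $h$ of an anchor, $\zeta_h$ is real and exceeds $-\sqrt{a_h}$.

On the sites of $c$ other than its head, let $e_{c,0},e_{c,1},\dots$ be the orthonormal polynomials for counting measure. Our real coordinates $v=(v_i)$ are:

- the *phase coordinates* $\sqrt{m_\kappa}\,\vartheta_\kappa$;
- the real part of each $\zeta_{h(c)}$, and its imaginary part when $c$ is not an anchor;
- the real and imaginary parts of each $\sum_s\zeta_se_{c,r}(s)$.

Coordinates of the last kind have *degree* $r<\ell$, and the others have degree $0$. Up to null sets, $\omega\mapsto v$ is a bijection onto a product of intervals, each of which contains $[0,1]$. By polar coordinates at the heads of the anchors, and since $\sum_sa_s=2d$, the law of $v$ is $\exp(-\sum_s\sqrt{a_s}\operatorname{Re}\zeta_s)\,\mu(dv)$. Here $\mu$ is the product measure

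$$
\mu(dv)=e^{-d}\prod_s\frac{e^{-|\zeta_s|^2/2}}{2\pi}\prod_\kappa\frac{\sqrt{a_{h(\kappa)}}+\zeta_{h(\kappa)}}{\sqrt{m_\kappa}}\;dv .
$$

For each point $p$, let $c(p)$ maximize $u_{pc}$. For the cells seen by $p$, set

$$
\Delta_{pc}=\Theta_c-\Theta_{c(p)},\qquad z_{pc}=u_{pc}^{-1}\sum_{s\in c}w_{ps}\zeta_s .
$$

Then $\psi_p=e^{\mathrm i\Theta_{c(p)}}(1+\xi_p)$, where $\xi_p$ and its linear part $\lambda_p$ are given by

$$
1+\xi_p=\sum_cu_{pc}e^{\mathrm i\Delta_{pc}}(1+z_{pc}),\qquad \lambda_p=\sum_cu_{pc}(\mathrm i\Delta_{pc}+z_{pc}). \tag{7}
$$

For $W\in\mathbb Z$, *block* $W$ consists of the points and cells located in $[W\ell,(W+1)\ell)$, together with the coordinates of those cells. A block has $O(\ell)$ cells and $O(L)$ coordinates, however many points it contains. Only $O(d)$ blocks are nonempty. Define

$$
H_W=\prod_{p\in W}\big[(1+\xi_p)e^{-\lambda_p}\big]_p,\qquad H_W^*=\prod_{p\in W}\max\{|1+\xi_p|,\beta_p\}\,e^{-\operatorname{Re}\lambda_p},
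$$

where $\beta_p=\min\{\frac12,\sum_sw_{ps}\}$. The majorant $H_W^*$ fills in the zeros of $H_W$. Both functions depend only on the coordinates of blocks $W-1,W,W+1$, and $H_W$ extends to an entire function of these coordinates.

Balancing gives $\sum_p\operatorname{Re}\lambda_p=\sum_s\sqrt{a_s}\operatorname{Re}\zeta_s$. The large real linear terms therefore cancel, and

$$
I=\int e^{\mathrm i\Xi(v)}\prod_WH_W\,d\mu,\qquad I^*=\int\prod_W|H_W|\,d\mu. \tag{8}
$$

Here $\Xi=\sum_p\pm(\Theta_{c(p)}+\operatorname{Im}\lambda_p)$, with the plus sign on $P_x$. This is a real linear form in $v$, so $e^{\mathrm i\Xi}$ is a product of functions of one variable.

### 3.2 Approximation error and running time

Define the *energy* of a block by

$$
E_W=\sum_{p\in W}\Big(\tfrac12\sum_su_{ps}(|\omega_s|^2-1)-\log|\psi_p|\Big).
$$

Let $E_W^*$ be the same expression with $\max\{|\psi_p|,\beta_p\}$ in place of $|\psi_p|$. These also depend only on blocks $W-1,W,W+1$. With respect to Lebesgue measure in $\omega$, the integrand of $I^*$ is proportional to $\exp(-\sum_WE_W)$.

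Let $q_W$ be the sum of $|v_i|^2$ over block $W$, and let $Q_W=q_{W-1}+q_W+q_{W+1}$. The next lemma compares the energy with these Euclidean quantities, uniformly in $x$, $y$ and $\gamma$. It is where the rearrangement principle is used.

**Lemma 3.3 (Energy comparison).** *There is an absolute integer $R\ge2$ such that, for every block $W$:*

1. *$E_W\ge0$ and $q_W\le\Lambda\big(1+\sum_{|W'-W|<R}E_{W'}\big)$.*
2. *For real $v$, we have $|\log H_W^*|\le\Lambda Q_W$ and $E_W^*\le\Lambda Q_W$.*
3. *Let $v$ be complex, and suppose the imaginary parts of its phase coordinates have absolute values summing to at most $1$. Then $|H_W(v)|\le e^{\Lambda Q_W}$. The same bound holds for the product over any subset of the points of $W$.*

**Lemma 3.4 (Filling in the zeros).** *For every finite set $\mathcal W$ of blocks,*

$$
\int\prod_{W\in\mathcal W}H_W^*\prod_{W\notin\mathcal W}|H_W|\,d\mu\le e^{C_1L|\mathcal W|}\,I^*.
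$$

**Proof:** Let $V$ be the set of sites seen by points of these blocks, so that $|V|\le3\ell^2|\mathcal W|$. Put $b_s=a_s^{-1/2}\mathbf 1\{s\in V\}$ and $F(\omega)=\prod_p|\psi_p|\prod_se^{-a_s|\omega_s|^2/2}$. By Jensen's formula, the mean of $\log F(\omega+e^{\mathrm i\phi}b)$ over $\phi\in[0,2\pi]$ is

$$
\sum_p\log\max\Big\{|\psi_p|,\sum_{s\in V}w_{ps}\Big\}-\frac12\sum_sa_s|\omega_s|^2-\frac{|V|}2 .
$$

The exponential of this mean is at most the mean of $F(\omega+e^{\mathrm i\phi}b)$. Integrate over $\omega$ and use the translation invariance of Lebesgue measure. The claim follows because $\sum_{s\in V}w_{ps}\ge\beta_p$ for the points of the blocks in $\mathcal W$. $\square$

**Lemma 3.5 (Localization).** *There is $B=L^{O(1)}$ such that the cube $\Omega=\{v:\max_i|v_i|\le B\}$ satisfies*

$$
\int_{\Omega^c}\prod_W|H_W|\,d\mu=O(d\eta)\,I^*.
$$

**Lemma 3.6 (Local polynomial approximation).** *Let $\eta_1=\eta e^{-C_1L}$. For each block $W$ there is a polynomial $\widetilde H_W$ in the coordinates of blocks $W-1,W,W+1$ such that*

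$$
|\widetilde H_W-H_W|\le\eta_1H_W^*\quad\text{on }\Omega .
$$

*It has degree at most $\Lambda$ and $e^{O(L^{5/6})}$ monomials. It can be computed in $e^{O(L^{5/6})}$ operations per point of $W$.*

Lemmas 3.3, 3.5 and 3.6 are proved in the appendix. For a block without points, we take $\widetilde H_W=H_W=1$.

**An overview of the main result.** The algorithm sorts and balances the inputs, and then finds the cells and anchors. It restricts (8) to $\Omega$, replaces each $H_W$ by $\widetilde H_W$, and integrates out the blocks from left to right. Each error is measured against a positive integrand, which prevents errors from being amplified along the sweep.

**Theorem 3.7 (Averaging in almost linear time).** *There is a deterministic algorithm which, given $d\ge2$, $x,y\in\mathbb R^d$, $\gamma>0$ and $0<\varepsilon<1/2$, returns a number satisfying (2) in*

$$
d\exp\big(O(\log^{5/6}(d/\varepsilon))\big)
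$$

*operations. The implied constant is absolute.*

**Proof:** *Approximation.* Let $\widetilde I=\int_\Omega e^{\mathrm i\Xi}\prod_W\widetilde H_W\,d\mu$. On $\Omega$, Lemma 3.6 gives

$$
\Big|\prod_W\widetilde H_W-\prod_WH_W\Big|\le\sum_{\mathcal W\ne\emptyset}\eta_1^{|\mathcal W|}\prod_{W\in\mathcal W}H_W^*\prod_{W\notin\mathcal W}|H_W|,
$$

where $\mathcal W$ ranges over sets of nonempty blocks. By Lemma 3.4, the right side has integral at most $((1+\eta)^{O(d)}-1)I^*$. Together with Lemma 3.5, this gives $|\widetilde I-I|=O(d\eta)I^*$.

*Integration.* The cells, the anchors and the coefficients of $\Xi$ are found in $d\Lambda$ operations, using running sums for the phase coefficients. Write $v^{(W)}$ for the coordinates of block $W$. Factor the restriction of $e^{\mathrm i\Xi}\mu$ to $\Omega$ as $e^{-d}\prod_W\mu_W$, where $\mu_W$ is a complex product measure on block $W$. Starting from the constant $1$, and skipping empty stretches, compute

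$$
M_W(v^{(W)},v^{(W+1)})=\int M_{W-1}(v^{(W-1)},v^{(W)})\,\widetilde H_W\,\mu_{W-1}(dv^{(W-1)}).
$$

The final value is $e^d\widetilde I$.

The variables of $M_W$ enter only through $\widetilde H_{W-1}$ and $\widetilde H_W$. Hence $M_W$ is a polynomial of degree at most $\Lambda$ with $e^{O(L^{5/6})}$ monomials.

Integrating a monomial requires only integrals of $t^ne^{\mathrm ibt}$ or $t^ne^{\mathrm ibt-t^2/2}$ over subintervals of $[-B,B]$, with $n\le\Lambda$ and $b$ real. We replace the Gaussian by a Taylor polynomial. We then integrate by parts if $|b|\ge1$, and expand $e^{\mathrm ibt}$ otherwise. This gives any prescribed accuracy $e^{-\Lambda}$ in $L^{O(1)}$ operations. Each of the $O(d)$ steps thus costs $e^{O(L^{5/6})}$ operations.

*Rounding.* Let $M_W^*$ result from the same recursion with $|\mu_W|$ in place of $\mu_W$ and $U_W=|H_W|+\eta_1H_W^*$ in place of $\widetilde H_W$. Then $|M_W|\le M_W^*$ on $\Omega$. By Lemma 3.3, $e^{-\Lambda}\le U_W\le e^\Lambda$ on $\Omega$. Only two of these factors involve the variables of $M_W^*$, so $M_W^*$ varies by a factor of at most $e^\Lambda$ on $\Omega$. The mass of each $|\mu_W|$ also lies in $[e^{-\Lambda},e^\Lambda]$.

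A polynomial of degree $\Lambda$ in $\Lambda$ variables has coefficients at most $e^\Lambda$ times its supremum on the cube. So if the computed $M_{W-1}$ is bounded by $2M_{W-1}^*$, mantissas of $L^{O(1)}$ bits make the new rounding error at most $\eta M_W^*$ pointwise. By induction, the accumulated error after $n$ steps is at most $n\eta M_W^*$. The final value of $e^{-d}M_W^*$ is at most $2I^*$, by Lemma 3.4.

We have therefore computed $I$ to within $O(d\eta)I^*$. Divide by $N$ and return the real part. By Lemma 2.2, the total error is $O(d^2\eta)\mathcal S\le\varepsilon\mathcal S$. $\square$

### 3.3 Applications

We first return to the interpolation problem of [1]. Given a design $x_1,\dots,x_n$ and weights $b\in\mathbb R^n$, let

$$
\operatorname{err}_x(b)=\sup\Big\{\Big|F(x)-\sum_ib_iF(x_i)\Big|:F\in\mathcal H^{perm},\ \|F\|\le1\Big\}.
$$

Exact interpolation with $\mathcal K_\gamma^{perm}$ minimizes this quantity. The next result competes with every choice of weights, including those of the averaged and the sorted interpolants.

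**Corollary 3.8.** *For $0<\delta<1$ there is an exactly invariant predictor $\sum_i\hat b_i(x)F(x_i)$ such that, for all $x$ and $b$,*

$$
\operatorname{err}_x(\hat b(x))^2\le\operatorname{err}_x(b)^2+\delta\Big(\mathcal K_\gamma^{perm}(x,x)+\sum_ib_i^2\,\mathcal K_\gamma^{perm}(x_i,x_i)\Big).
$$

*Fitting it takes $O(n^2)$ kernel evaluations and one $n\times n$ linear solve. A prediction takes $n$ evaluations. Each evaluation costs $d\exp(O(\log^{5/6}(dn/\delta)))$ operations.*

**Proof:** Let $A$ be the Gram matrix of $x,x_1,\dots,x_n$, and let $D$ be its diagonal part. Use Theorem 3.7 with $\varepsilon=\delta/(4n+4)$ to obtain a symmetric approximation $\widehat A$, with diagonal part $\widehat D$. Then $-\frac\delta4D\preceq\widehat A-A\preceq\frac\delta4D$. Consequently, $A'=\widehat A+\frac\delta2\widehat D$ satisfies $A\preceq A'\preceq A+\delta D$.

The quadratic form of $A$ at $(1,-b)$ equals $\operatorname{err}_x(b)^2$. Choosing $\hat b(x)$ to minimize the form of $A'$ gives the inequality. The matrix of the resulting linear system does not depend on $x$. Invariance holds because the algorithm begins by sorting. $\square$

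By Schoenberg's theorem [20], a continuous radial kernel with unit diagonal that is positive semidefinite in every dimension has the form $\mathcal K=\int\mathcal K_\gamma\,\tau(d\gamma)$, for a probability measure $\tau$ on $[0,\infty)$.

**Corollary 3.9.** *Consider such a kernel on $[0,1]^d$. Let $T=\min\{\log d!,-\log\min\mathcal K\}$, and choose $\Gamma\ge2$ with $\tau((\Gamma,\infty))\le\varepsilon$. Given a quadrature rule depending only on $\tau,d,\varepsilon$, one can compute $\mathcal K^{perm}$ with accuracy $O(\varepsilon)$ in the sense of (2), using $(1+T)(\log\Gamma)\,d\,e^{O(L^{5/6})}$ operations.*

**Proof:** Since $\mathcal K_\gamma$ decreases in $\gamma$, discarding $(\Gamma,\infty)$ causes relative error $O(\varepsilon)$. Split $[0,\Gamma]$ into $[0,1/d]$ and $O((T+L)\log(d\Gamma))$ intervals whose endpoints have ratio at most $1+1/(T+L)$. On each interval, use Carathéodory's theorem to replace $\tau$ by a positive measure with $O(L)$ atoms and the same moments up to degree $\lceil L\rceil$.

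Let $r\le d$ be a squared distance. If $r$ times the length of an interval is at most $1$, Taylor's theorem bounds the relative error in its contribution to $\int e^{-\gamma r}\tau(d\gamma)$ by $O(\varepsilon)$. Otherwise, $e^{-\gamma r}\le e^{-T-L}$ throughout the interval. Since $\mathcal K^{perm}(x,x)\ge e^{-T}$, both errors are admissible after averaging. Apply Theorem 3.7 at each atom and sum the errors by Cauchy–Schwarz. $\square$

For a Matérn kernel of fixed smoothness, at inverse polynomial accuracy, the cost is $d^{1+o(1)}$ when the length scale is comparable to the diameter $\sqrt d$. For a fixed length scale, it is $d^{3/2+o(1)}$.

Taking $x=y=(1,\dots,d)$ in Theorem 3.7 gives the following.

**Corollary 3.10.** *Uniformly in $\gamma>0$, the Mallows normalizing constant $\sum_{\sigma\in S_d}\exp(-\gamma\sum_a(a-\sigma(a))^2)$ can be computed deterministically, with relative error $\varepsilon$, in $d\,e^{O(L^{5/6})}$ operations.*

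## 4 Hardness of high-precision evaluation

Theorem 3.7 is subexponential in the number of correct digits. A polynomial dependence should not be expected.

**Proposition 4.1.** *If (2) can be achieved for rational inputs in time polynomial in the input length and $\log(1/\varepsilon)$, then every function in $\#\mathrm P$ is computable in polynomial time.*

The proof, given in the appendix, is a numerical version of the approach of Curticapean, Limaye and Srinivasan [21] to the hardness of monomial symmetric polynomials. We include it to delimit Theorem 3.7. We do not know the optimal replacement for the exponent $5/6$.

# Supplementary materials

## A Supportive results and additional proofs

### Proof of Lemma 2.1

Let $A=gg^\intercal$, $J(\alpha)=\frac12\alpha^\intercal A\alpha-\sum_p\log\alpha_p$ and $r_p=\alpha_p(A\alpha)_p$. For a positive vector $z$, write $\alpha z$ for the entrywise product. Then

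$$
\sum_p\big(r_p(z_p-1)-\log z_p\big)\le J(\alpha z)-J(\alpha)\le\sum_p\Big(\frac{r_p}2(z_p^2-1)-\log z_p\Big).
$$

The left inequality uses $A\succeq0$. The right one uses $A_{pq}\ge0$ and $2z_pz_q\le z_p^2+z_q^2$.

Put $\Phi=\sum_p(r_p-1-\log r_p)$. Minimizing the left side gives $J(\alpha)-\inf J\le\Phi$. By the right side, the update $z_p=r_p^{-1/2}$ lowers $J$ by at least $\Phi/2$. So each update at least halves the gap $J-\inf J$, and $\Phi$ is at most twice that gap.

At $\alpha=\mathbf 1$ we have $\Phi=O(d^2)$. After $O(L)$ updates, $\Phi\le\eta^2$, and hence $r_p=1+O(\eta)$. A relative rounding error $\eta^3$ in $z$ changes the right side by $O(d\eta^3)$ and does not affect this conclusion. An update costs $O(d\ell^2)$ operations, since $g$ has that many nonzero entries.

Set $b=g^\intercal\alpha$ and $u_{ps}=\alpha_pg_{ps}b_s/r_p$. The rows sum to one and $a_s=(1+O(\eta))b_s^2$, which gives (4). From (3) and $r_p=1+O(\eta)$ we get $\alpha_p\le2$, and then $\alpha_p\ge1/(16d)$. Every nonzero $u_{ps}$ is therefore at least $e^{-O(L)}$. We may round to $O(L)$ bits and correct the largest entry in each row without affecting (4). $\square$

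### Proof of Lemma 3.3

*Part 1.* We ignore the null set where some $\psi_p$ or $\omega_s$ vanishes. Let $\chi_p=\psi_p/|\psi_p|$. The contribution of $p$ to the energy is

$$
\tfrac12\sum_su_{ps}|\omega_s-\chi_p|^2+\big(|\psi_p|-1-\log|\psi_p|\big),
$$

and both terms are nonnegative. We call a quantity attached to a site or cell *controlled* if it is at most $\Lambda$ times the energy of the points within distance $O(\ell)$.

**Step 1: inside a cell.** All sites of $[n,n+1)$ are seen by the same points. For adjacent sites $s,s'$ of this interval, $g_{ps}$ and $g_{ps'}$ agree up to a constant factor, because $|s-t_p|\le\ell+1$ and $|s-s'|=1/\ell$. Since $\sqrt{a_s}=\sum_pw_{ps}$, the same holds for $u_{ps}$ and $u_{ps'}$. Hence

$$
a_s|\omega_s-\omega_{s'}|^2\le C\sum_p\big(u_{ps}|\omega_s-\chi_p|^2+u_{ps'}|\omega_{s'}-\chi_p|^2\big)
$$

is controlled. At a head $h=h(c)$, so is

$$
a_h|\omega_h-e^{\mathrm i\theta_c}|^2=a_h(|\omega_h|-1)^2\le\sum_pu_{ph}|\omega_h-\chi_p|^2 .
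$$

On $[n,n+1)$, the number $\sqrt{a_s}$ is within a constant factor of $e^{2(s-n)^2}\sum_p\alpha_pg_{ps}$. This is a positive combination of exponentials in $s$, so it is convex. If $s'$ lies between $s$ and the head of its cell, then $s$ lies between $s_0$ and $s'$. Thus $a_s\le C\max\{a_{s_0},a_{s'}\}=Ca_{s'}$. Summing over the at most $\ell$ steps from $s$ to the head shows that

$$
a_s|\omega_s-e^{\mathrm i\theta_c}|^2\ \text{ is controlled for } s\in c. \tag{A1}
$$

**Step 2: between cells.** By (A1) and the triangle inequality, $\sum_pu_{pc}|\chi_p-e^{\mathrm i\theta_c}|^2$ is controlled. Put $D(j,k)=|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_k}|$. Since $u_{pc}\le1$, another triangle inequality through $\chi_p$ shows that $f_{jk}D(j,k)^2$ is controlled. We claim that

$$
\min\{a_c,f_{jk}\}\,D(c,j)^2\ \text{ is controlled for } j\le c\le k. \tag{A2}
$$

Assume $f_{jk}>0$. Row $c$ of $f$ has $O(\ell)$ nonzero entries, so some $c'$ satisfies $f_{cc'}\ge a_c/\Lambda$. Write $\{c,c'\}=\{j',k'\}$ with $j'\le k'$. Then $j\le k'$ and $j'\le k$, so (5) gives

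$$
f_{jj'}f_{kk'}\ge\tfrac12f_{jk}f_{j'k'}.
$$

One of $f_{jj'}$ and $f_{kk'}$ is therefore at least $\min\{a_c,f_{jk}\}/\Lambda$. Thus $c$ is joined to $j$ by at most three pairs of cells, each with $f$-value at least $\min\{a_c,f_{jk}\}/\Lambda$. The triangle inequality proves (A2).

**Step 3: a cell and its anchor.** Recall that $f_{jk}\le\min\{a_j,a_k\}$. In particular, an anchor $\kappa$ satisfies $a_\kappa\ge f_{jk}$ whenever $j\le\kappa\le k$.

Suppose $c$ is not an anchor. Choose $j<c<k$ maximizing $f_{jk}$, so that $f_{jk}>a_c$. Let $c^*$ have the largest mass $a_{c^*}$ among the cells of $[j,c]$. Then $a_{c^*}\ge a_j\ge f_{jk}$.

If $c^*$ were not an anchor, there would be $j'<c^*<k'$ with $f_{j'k'}>a_{c^*}$. Then $a_{k'}>a_{c^*}$, which forces $k'>c$. This contradicts the maximality of $f_{jk}$. So $c^*$ is an anchor, and $j\le\kappa(c)<c$. Applying (A2) to both $c$ and $\kappa(c)$, we find that

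$$
a_cD(c,\kappa(c))^2\ \text{ is controlled.} \tag{A3}
$$

This is trivial when $c$ is an anchor. By (A1) and (A3), $|\zeta_s|^2=a_s|\omega_s-e^{\mathrm i\theta_{\kappa(c)}}|^2$ is controlled for every $s\in c$.

**Step 4: consecutive anchors.** Let $j<\kappa\le k$ with $f_{jk}=m_\kappa-1>0$. By (A2), $f_{jk}D(\kappa,j)^2$ is controlled. If $j\le\kappa^-$, then (A2) also controls $f_{jk}D(\kappa^-,j)^2$. Otherwise $\kappa^-=\kappa(j)$, and (A3) controls the same quantity.

Since $|\vartheta_\kappa|\le\frac\pi2D(\kappa,\kappa^-)$, the number $m_\kappa\vartheta_\kappa^2$ is at most $\pi^2$ plus a controlled quantity. This also holds when $m_\kappa=1$. Summing over the block proves part 1.

*Parts 2 and 3.* For real or complex $v$, put

$$
\|v\|_p^2=\sum_cu_{pc}\big(|\Delta_{pc}|^2+|z_{pc}|^2\big).
$$

By Cauchy–Schwarz,

$$
u_{pc}|z_{pc}|^2\le\sum_{s\in c}u_{ps}|\zeta_s|^2/a_s,\qquad\text{so}\qquad\sum_pu_{pc}|z_{pc}|^2\le\sum_{s\in c}|\zeta_s|^2. \tag{A4}
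$$

Since $u_{pc(p)}\ge1/\Lambda$, we also have

$$
\sum_{p\in W}\sum_cu_{pc}|\Delta_{pc}|^2\le\Lambda\sum_{j<k}f_{jk}|\Theta_k-\Theta_j|^2,
$$

where $j,k$ range over blocks $W-1,W,W+1$. The difference $\Theta_k-\Theta_j$ is a sum of $O(\ell)$ angles $\vartheta_\kappa$, each with $m_\kappa\ge f_{jk}$. Hence

$$
\sum_{p\in W}\|v\|_p^2\le\Lambda Q_W. \tag{A5}
$$

Under the hypothesis of part 3 we have $|\operatorname{Im}\Delta_{pc}|\le1$, because $m_\kappa\ge1$. Then (7) gives

$$
|\xi_p|\le C\|v\|_p,\qquad|\xi_p-\lambda_p|\le C\|v\|_p^2. \tag{A6}
$$

Part 3 follows from (A5), (A6) and the inequality

$$
\log|1+z|\le\operatorname{Re}z+\tfrac12|z|^2. \tag{A7}
$$

The conjugate of a factor $F$ extends holomorphically as $\overline{F(\bar v)}$, so it obeys the same bounds, here and below.

Since $u_{ps}\le a_s\le2d$, we have

$$
\beta_p\ge(2d)^{-1/2},\qquad\sum_sw_{ps}\le\Lambda\beta_p. \tag{A8}
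$$

Treating $|\xi_p|\le1/2$ and $|\xi_p|>1/2$ separately gives

$$
\big|\log\max\{|1+\xi_p|,\beta_p\}-\operatorname{Re}\xi_p\big|\le CL|\xi_p|^2 .
$$

With (A5) and (A6), this bounds $|\log H_W^*|$. Finally, (6) gives

$$
E_W^*=\frac12\sum_{p\in W}\sum_su_{ps}\frac{|\zeta_s|^2}{a_s}-\log H_W^*\le\Lambda Q_W.\qquad\square
$$

### Proof of Lemma 3.5

Let $\nu$ be the probability measure $\prod_W|H_W|\,d\mu/I^*$. Its density in $v$ is proportional to $J(v)\exp(-\sum_WE_W)$, where $J=\prod_\kappa(\sqrt{a_{h(\kappa)}}+\zeta_{h(\kappa)})$. By a union bound, it suffices to prove $\nu(q_W>B^2)\le\eta$ for each block. Relabel so that this block is $0$.

For $n\ge0$, put

$$
S_n=\sum_{|W|\le nR}q_W,\qquad\mathcal W_n=\{W:|W|<(n+1)R\}.
$$

Call the coordinates of the blocks $|W|\le nR$ *inner*. Let $v'$ be obtained from $v$ by replacing the inner coordinates with arbitrary numbers in $[0,1]$. The energies outside $\mathcal W_n$ do not change. By Lemma 3.3, there is a fixed power $\Lambda_0$ of $L$ such that

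$$
\sum_{\mathcal W_n}E_W(v)\ge\frac{S_n}{\Lambda_0}-(n+1),\qquad\sum_{\mathcal W_n}E_W^*(v')\le\Lambda_0\,(n+1+S_{n+1}-S_n),
$$

where $S_n$ and $S_{n+1}$ are evaluated at $v$.

Let $\delta_0=1/(2\Lambda_0^2)$ and

$$
A_n=\{S_n\ge(1+\delta_0)^nB^2,\ \ S_{n+1}\le(1+\delta_0)S_n\}.
$$

The sequence $S_n$ is eventually constant. Taking the first $n$ with $S_{n+1}\le(1+\delta_0)S_n$ shows that $\{q_0>B^2\}\subset\bigcup_nA_n$. For $v\in A_n$,

$$
e^{-\sum_WE_W(v)}\le e^{2\Lambda_0(n+1)-S_n/(2\Lambda_0)}\,\exp\Big(-\sum_{W\in\mathcal W_n}E_W^*(v')-\sum_{W\notin\mathcal W_n}E_W(v')\Big). \tag{A9}
$$

Factor $J=J_{\rm in}J_{\rm out}$. There are $O(L(n+1))$ inner coordinates, and $a_s\le2d$. Therefore

$$
\int e^{-S_n/(4\Lambda_0)}J_{\rm in}\,dv_{\rm in}\le e^{\Lambda(n+1)},\qquad\int_{[0,1]^{\rm in}}J_{\rm in}\,dv'_{\rm in}\ge e^{-\Lambda(n+1)}.
$$

Multiply (A9) by $J(v)J_{\rm in}(v')$, and integrate over $v\in A_n$ and $v'_{\rm in}\in[0,1]^{\rm in}$. Use half of the exponent $S_n/(2\Lambda_0)$ for the integral over $v_{\rm in}$, and bound the other half from below by the definition of $A_n$. Lemma 3.4, applied to $\mathcal W_n$, bounds the remaining integral over $v'$. We obtain

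$$
\nu(A_n)\le\exp\Big(\Lambda(n+1)-\frac{(1+\delta_0n)B^2}{4\Lambda_0}\Big),
$$

with $\Lambda$ independent of $B$. If $B$ is a sufficiently large fixed power of $L$, these bounds sum to at most $\eta$. $\square$

### Proof of Lemma 3.6

Now that $B$ is fixed, we have $Q_W\le\Lambda$ on $\Omega$. We use two standard facts [22, Theorems 8.2 and 15.2]. Suppose a function is analytic and bounded by $M$ inside the Bernstein ellipse of an interval, with parameter $\varrho>1$. Then its Chebyshev interpolant of degree $n$ has uniform error at most $4M\varrho^{-n}/(\varrho-1)$. Moreover, the interpolation operator has norm at most $1+\frac2\pi\log(n+1)$.

**Step 1: coordinates of high degree have little influence.** We claim that

$$
\Big|\sum_sw_{ps}e_{c,r}(s)\Big|\le\Lambda e^{-c_0r^2/\ell}\sum_{s\in c}w_{ps}. \tag{A10}
$$

We may assume that $p$ sees $c$ and that $r\ge2$. Consider the Bernstein ellipse of the convex hull of $c$ with parameter $e^b$, where $0<b\le1$. Its real parts lie within $b^2$ of the hull, and its imaginary parts are at most $1$. Since $|s-t_p|\le\ell+1$ on the cell, the function $e^{-2(s-t_p)^2}$ is bounded on this ellipse by $Ce^{C\ell b^2}$ times its maximum over the sites of $c$.

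Take $b=r/(2C\ell)$. We get a polynomial of degree $r-1$ whose error is at most $\Lambda e^{-c_0r^2/\ell}$ times that maximum. This polynomial is orthogonal to $e_{c,r}$. The relative error $O(\eta)$ in (4) is absorbed because $r<\ell$. This proves (A10).

**Step 2: a relative bound under complex shifts.** Let $v\in\Omega$ be real, and write $r_i$ for the degree of $v_i$. Let $\delta$ be a complex vector supported on coordinates of positive degree, with

$$
|\delta_i|\le\epsilon_0e^{c_0r_i^2/\ell}
$$

for some $\epsilon_0\le1$. By (A10), $u_{pc}|z_{pc}(\delta)|\le\Lambda\epsilon_0\sum_{s\in c}w_{ps}$. As in (A4), it follows that $\sum_{p\in W}\|\delta\|_p^2\le\Lambda\epsilon_0^2$.

The shift changes $\xi_p$ by $\xi'_p=\sum_cu_{pc}e^{\mathrm i\Delta_{pc}(v)}z_{pc}(\delta)$. By (A8) and Cauchy–Schwarz,

$$
|\xi'_p|,\ |\lambda_p(\delta)|\le\min\{\|\delta\|_p,\ \Lambda\epsilon_0\beta_p\},\qquad|\xi'_p-\lambda_p(\delta)|\le\|v\|_p\|\delta\|_p .
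$$

Compare the modulus of the $p$th factor of $H_W(v+\delta)$ with the $p$th factor of $H_W^*(v)$. If $|\xi_p(v)|\le1/2$, then (A6) and (A7) bound the logarithm of their ratio by

$$
\operatorname{Re}\Big(\frac{\xi'_p}{1+\xi_p}-\lambda_p(\delta)\Big)+2|\xi'_p|^2\le C\|\delta\|_p\big(\|v\|_p+\|\delta\|_p\big).
$$

These bounds sum to at most $\Lambda\epsilon_0$, by (A5). By (A5) and (A6), at most $\Lambda$ points have $|\xi_p(v)|>1/2$. For each of them the logarithm of the ratio is at most $\Lambda\epsilon_0$, because $|\xi'_p|$ and $|\lambda_p(\delta)|$ are at most $\Lambda\epsilon_0\beta_p$. For a suitable $\epsilon_0=L^{-O(1)}$, we conclude that

$$
|H_W(v+\delta)|\le2H_W^*(v). \tag{A11}
$$

**Step 3: truncation in the coordinates of high degree.** Put $\rho_i=c_0r_i^2/(2\ell)$. Call a coordinate *high* if $\epsilon_0e^{\rho_i}\ge2B$, and *low* otherwise. Low coordinates have degree $O(\sqrt{\ell\log L})$. The three blocks therefore contain only $O(L^{3/4}\sqrt{\log L})$ of them.

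Fix $v\in\Omega$ and expand $H_W$ in a Taylor series about zero in the high coordinates. Every point of the polydisc with radii $Be^{\rho_i}$ differs from $v$ by a shift allowed in Step 2. By (A11) and Cauchy's estimate, the term with multi-index $\mathbf n$ is at most $2H_W^*(v)e^{-\rho\cdot\mathbf n}$ at $v$.

The three blocks have $O(\ell)$ coordinates of each degree. Comparing the sum over degrees with an integral gives, for $t>0$,

$$
\Pi(t):=\sum_{\mathbf n}e^{-t\rho\cdot\mathbf n}=\prod_{i\text{ high}}(1-e^{-t\rho_i})^{-1}\le\exp\big(C\ell\sqrt{\ell/t}\big).
$$

Let $T_W$ consist of the terms with $\rho\cdot\mathbf n\le AL$, where $A$ is a sufficiently large absolute constant. Then

$$
|H_W-T_W|\le2e^{-AL/2}\,\Pi(\tfrac12)\,H_W^*\le\tfrac13\eta_1H_W^*\quad\text{on }\Omega .
$$

The number of retained terms is at most $e^{tAL}\Pi(t)$. For $t=L^{-1/6}$, this is $e^{O(L^{5/6})}$.

**Step 4: interpolation in the low coordinates.** Let one low coordinate range over the Bernstein ellipse of $[-B,B]$ with parameter $e^{1/(2B)}$, and keep all other coordinates in $[-B,B]$. The imaginary part of this coordinate is at most $1$. Lemma 3.3(3) and Cauchy's estimate, with radius $B$ in the high coordinates, give $|T_W|\le e^\Lambda$ there.

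Let $\widetilde H_W$ be the tensor Chebyshev interpolant of $T_W$, of degree $n$ in each low coordinate. Interpolating one variable at a time bounds the error by $n^{O(L)}e^{\Lambda-n/(2B)}$. Since $H_W^*\ge e^{-\Lambda}$ on $\Omega$, some $n=L^{O(1)}$ makes this at most $\frac13\eta_1H_W^*$. The number of interpolation nodes is $\exp(O(L^{3/4}\log^{3/2}L))$. Hence $\widetilde H_W$ has degree at most $\Lambda$ and $e^{O(L^{5/6})}$ monomials.

**Step 5: computation.** At a fixed node, each factor of $H_W$ is an affine function of the high coordinates times the exponential of another affine function. The retained multi-indices form a downward closed set. We may therefore multiply the factors one at a time, truncating after each multiplication. Over all nodes, this costs $e^{O(L^{5/6})}$ operations per point.

By Lemma 3.3(3) and Cauchy's estimate, every subproduct has Taylor coefficients at most $e^\Lambda$. Passing from values at the nodes to monomial coefficients also amplifies errors by at most $e^\Lambda$. Thus $L^{O(1)}$ bits keep the rounding error below $\frac13\eta_1H_W^*$. $\square$

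### Proof of Proposition 4.1

We reduce from counting perfect matchings, which is $\#\mathrm P$-hard [23]. Let the graph have vertices $1,\dots,n$, with $n$ even, and put $k_a=6n^3+2na^2+a$. The sum $k_a+k_b$ determines $a+b$ and $a^2+b^2$, and hence the pair $\{a,b\}$. Since $6n^3<k_a\le9n^3$, no set of another size has the same sum as a pair.

Let $d=\sum_ak_a$, $\gamma=1/2$ and $y=(k_1,\dots,k_n,0,\dots,0)\in\mathbb R^d$. For positive $z_1,\dots,z_d$, take $x^j=\log z_j$. Then

$$
\mathcal K_{1/2}^{perm}(x,y)=\frac{(d-n)!}{d!}\,e^{-(\|x\|_2^2+\|y\|_2^2)/2}\sum_\iota\prod_{a=1}^nz_{\iota(a)}^{k_a},
$$

where $\iota$ ranges over the injections of $\{1,\dots,n\}$ into $\{1,\dots,d\}$. Write $s_m=\sum_jz_j^m$. By Möbius inversion over the set partitions $\mathcal P$ of $\{1,\dots,n\}$, the last sum equals

$$
F(s_1,\dots,s_d)=\sum_{\mathcal P}\prod_{A\in\mathcal P}(-1)^{|A|-1}(|A|-1)!\;s_{\sum_{a\in A}k_a}.
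$$

Let $s^*_m=1$ if $m=k_a+k_b$ for an edge $\{a,b\}$, and $s_m^*=0$ otherwise. Then $(-1)^{n/2}F(s^*)$ is the number of perfect matchings.

Let $s^0$ be the vector of power sums of $(1,\dots,d)$, and put $s(t)=s^0+t(s^*-s^0)$. Newton's identities determine the monic polynomial of degree $d$ whose roots have power sums $s(t)$. Its coefficients are polynomials in $t$ of polynomial degree and bit size. For $0\le t\le2^{-d^C}$, it still alternates in sign at $\frac12,\frac32,\dots,d+\frac12$. Its roots then lie in $[\frac12,d+\frac12]$ and can be found by bisection.

The kernel is Lipschitz in $x$, and $\mathcal S\le1$. The assumed algorithm therefore evaluates $F(s(t))$ to any polynomial number of bits, at $n+1$ equally spaced values of $t$ in this range. This function of $t$ is a polynomial of degree at most $n$. Extrapolation to $t=1$ loses only polynomially many bits, and rounding gives the integer $F(s^*)$. $\square$
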